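\documentclass{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\dgp}[2]{\Delta(#1\,|\,#2)}
\newcommand*\dif{\mathop{}\!\mathrm{d}}

\begin{document}
\title{Optimal Approximation of Submodular\\ Controllability Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Actuators in a dynamical network are often chosen by maximizing a function of the controllability Gramian. If this function is submodular, as the log determinant is, the greedy algorithm recovers a fraction $1-1/e$ of the best possible improvement. We determine the best guarantee available in polynomial time for every increasing submodular metric of the form $\tr\phi(W)$. Our randomized algorithm uses no extra actuators. Up to a factor $1-\varepsilon$, it does as well as the optimal placement would do on average if its Gramian were multiplied by a Poisson variable $N$ of mean one. For the log determinant this gives the ratio $\E\log(1+\rho N)/\log(1+\rho)>1-1/e$, where $\rho$ is the strength of the optimal placement relative to the existing actuators. For $\tr W^p$ it gives $\E N^p$. We show that improving these ratios is NP-hard and that the greedy algorithm does not attain them.
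\end{abstract}

\section{Introduction}
A large network, such as a power grid, can be actuated at only a few sites, and the choice of sites decides how much energy is needed to steer it. Placements are commonly compared through a scalar function of the controllability Gramian \cite{muller}. Finding the best placement is NP-hard for most such functions, so one asks how close an efficient algorithm can come.

Cortesi, Summers and Lygeros \cite{cortesi,summers} proved that the log determinant and the rank of the Gramian are submodular in the actuator set. Greedy selection of $k$ actuators therefore attains a fraction $1-(1-1/k)^k$ of the optimal improvement \cite{nemhauser}, which tends to $1-1/e$. Their corresponding claim for the trace of the inverse was later refuted \cite{olshevsky}. Sagnol \cite{sagnol} had obtained the same guarantee for $\tr W^p$, $0<p<1$, in experimental design, and the functions $\phi$ that make $\tr\phi(W)$ submodular are known exactly \cite{audenaert,friedland,bilmes}.

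The factor $1-1/e$ is still the standard guarantee for these metrics; see the survey \cite{dutta}. It can be raised to $1-\kappa/e$ when the total curvature $\kappa$ is below one \cite{sviridenko}. That bound is strong when the candidates barely overlap, but it degenerates when they are redundant: duplicating every candidate many times drives $\kappa$ to one. Sharper results for D-optimal design, such as \cite{singh}, concern matrices of rank one, whereas the Gramian of one actuator can have any rank.

The work closest to ours is on concave coverage problems. Dudycz et al.\ \cite{dudycz} and Barman, Fawzi and Ferm\'e \cite{barman} showed that their optimal approximation ratios are Poisson expectations. In our setting these problems correspond to diagonal zero--one Gramians. The algorithms round a linear program with one variable per diagonal entry, which has no direct counterpart for matrices that do not commute.

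We prove that a Poisson expectation is also the answer for arbitrary Gramians. Throughout, $N$ is a Poisson variable of mean one. Up to an arbitrarily small $\varepsilon$, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable in randomized polynomial time is
\begin{enumerate}
\item $\E\log(1+\rho N)/\log(1+\rho)$ for $\log\det W$, when an optimal placement reduces the energy of no transfer by a factor larger than $1+\rho$;
\item $\E N^p$ for $\tr W^p$, with no condition on the system;
\item the constant $\alpha_\phi$ defined in \eqref{eq:alpha} for any increasing submodular metric $\tr\phi(W)$.
\end{enumerate}
The first ratio exceeds $1-1/e\approx0.632$ for every $\rho$, and equals $0.827$ at $\rho=1$. The second equals $0.773$ at $p=1/2$. All three follow from one guarantee that holds instance by instance and under any matroid constraint.

The algorithm learns a surrogate for the unknown optimal Gramian while it learns a fractional placement. A Poisson interpolation links the two. The main observation is that the payoff of the surrogate is concave along geodesics of the positive definite cone, so that it can be learned efficiently.

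Section~II defines the problem and the metrics. Section~III proves the guarantees and the matching hardness, and gives an example on which the greedy algorithm falls short. Section~IV lists numerical values.

\section{Gramian-based Controllability Measures}
This section fixes the model and the class of metrics. All statements carry over to sensor placement by duality.

\subsection{Dynamics and Actuator Sets}
Let $\dot x=Ax+Bu$ with $A\in\mathbb R^{n\times n}$ stable. The input matrix consists of a fixed block $B_0$ and of columns chosen from $b_1,\dots,b_m$. Put $V=\{1,\dots,m\}$ and
\[
W_i=\int_0^\infty e^{At}b_ib_i^\top e^{A^\top t}\dif t,\qquad W_S=\sum_{i\in S}W_i .
\]
Let $W_0$ be the Gramian of $(A,B_0)$. As in \cite{cortesi}, we assume $W_0\succ0$. With the actuators $S\subseteq V$ installed, the Gramian is $W_0+W_S$, and the least energy needed to reach a state $x$ from the origin is $x^\top(W_0+W_S)^{-1}x$. The data are rational, so the Gramians can be computed exactly from Lyapunov equations.

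For an increasing function $\phi:(0,\infty)\to\mathbb R$ and $Y\succeq0$, let
\[
F(Y)=\tr\phi(W_0+Y)-\tr\phi(W_0),\qquad f(S)=F(W_S).
\]
The placement problem is
\begin{equation}\label{eq:problem}
\max f(S)\qquad\text{subject to } S\in\mathcal I .
\end{equation}
The main case is $\mathcal I=\{S:|S|\le k\}$. We allow $\mathcal I$ to be the independent sets of any matroid, which covers separate budgets for separate regions. After deleting unusable candidates, every singleton lies in $\mathcal I$.

\subsection{Submodular Trace Metrics}
\begin{definition}
A nonconstant function $\phi$ is \emph{admissible} if
\begin{equation}\label{eq:stieltjes}
\phi'(w)=\beta+\int_{[0,\infty)}\frac{\dif\mu(t)}{t+w}
\end{equation}
for some $\beta\ge0$ and some nonnegative measure $\mu$.
\end{definition}

These are exactly the increasing $C^1$ functions for which $f$ is submodular for every system. Indeed, the gradient of $\tr\phi$ is $\phi'$, and $A=-I/2$ gives arbitrary rank-one Gramians. Submodularity is thus equivalent to operator monotonicity of $-\phi'$ \cite{audenaert,friedland,bilmes}, which is \eqref{eq:stieltjes} by L\"owner's theorem. We regard $\phi$ as fixed, and assume that $\phi'(w)$ can be computed to relative error $\delta$ in time polynomial in $1/\delta$ and the length of $w$.

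\subsubsection{$\log\det W$} This measures the volume reachable with unit energy. Here $\beta=0$ and $\mu$ is a unit mass at zero.

\subsubsection{$\tr W^p$} For $0<p<1$ we have $\beta=0$, and $\mu$ has density proportional to $t^{p-1}$. The case $p=1$ is the trace, which is modular. The limit $p\to0$ gives the rank.

Integrating \eqref{eq:stieltjes} gives
\begin{equation}\label{eq:mixture}
F(Y)=\beta\tr Y+\int\log\det\big(I+(W_0+tI)^{-1}Y\big)\dif\mu(t).
\end{equation}
Hence $F$ is increasing and concave, and $F(Y)\le F(qY)\le qF(Y)$ for $q\ge1$. Our guarantees use the following benchmark.

\begin{definition}
The \emph{Poisson value} of $T\subseteq V$ is
\[
\bar f(T)=\E F(NW_T).
\]
\end{definition}

Since $N\ge1$ with probability $1-1/e$,
\begin{equation}\label{eq:compare}
\bar f(T)\ge(1-1/e)f(T).
\end{equation}
The inequality is strict whenever $f(T)>0$, because $\phi'>0$. For matrices $C\succ0$ and $0\ne Y\succeq0$ of any common size, define
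\begin{equation}\label{eq:alpha}
\begin{aligned}
\alpha_\phi(C,Y)&=\frac{\E\tr\phi(C+NY)-\tr\phi(C)}{\tr\phi(C+Y)-\tr\phi(C)},\\
\alpha_\phi&=\inf_{C,Y}\alpha_\phi(C,Y).
\end{aligned}
\end{equation}

\section{Optimal Guarantees for Actuator Placement}
We first collect the known results that we use. We then treat the log determinant, pass to general metrics, and prove that the guarantees cannot be improved.

\subsection{Basic Tools}
For $X,Y\succeq0$ write
\begin{gather*}
\ell(X)=\log\det(I+X),\qquad \psi(Y)=\E\ell(NY),\\
\dgp{Y}{X}=\ell(X+Y)-\ell(X).
\end{gather*}
The gain $\dgp{Y}{X}=\int_0^1\tr((I+X+sY)^{-1}Y)\dif s$ is nonincreasing in $X$. This is the diminishing returns property of \cite{cortesi}. It implies
\begin{equation}\label{eq:subadd}
\dgp{W_T}{X}\le\sum_{i\in T}\dgp{W_i}{X}.
\end{equation}

Let $P\subseteq[0,1]^m$ be the convex hull of the indicator vectors $\mathbf 1_T$, $T\in\mathcal I$. For $x\in P$, let $R_x$ contain each $i$ independently with probability $x_i$.

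\begin{fact}[Pipage rounding \cite{calinescu}]\label{fact:pipage}
Let $f$ be monotone submodular. Given $x\in P$, a randomized polynomial time algorithm returns $S\in\mathcal I$ with $\E f(S)\ge\E f(R_x)$.
\end{fact}

\begin{fact}[{\cite[Ch.~6]{bhatia}}]\label{fact:geometry}
For $Z,Z'\succ0$ put
\[
\Gamma(Z,Z')=\log(Z^{-1/2}Z'Z^{-1/2}).
\]
Then $\dist(Z,Z')=\|\Gamma(Z,Z')\|_F$ is a metric that is invariant under congruence. The geodesic from $Z$ to $Z'$ is
\begin{equation}\label{eq:geodesic}
Z(s)=Z^{1/2}e^{s\Gamma(Z,Z')}Z^{1/2},\qquad 0\le s\le1 .
\end{equation}
We have $\dist(Z,Z')\ge\|\log Z-\log Z'\|_F$, with equality if $Z$ and $Z'$ commute. Nearest-point projection onto a closed geodesically convex set does not increase the distance to any point of that set.
\end{fact}

\begin{fact}[{\cite[Thm.~5.3 and its proof]{feige}}]\label{fact:feige}
Fix $\delta>0$. Given $k$ and subsets $U_1,\dots,U_m$ of a finite set $U$, each of size $|U|/k$, it is NP-hard to distinguish between
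\begin{itemize}
\item[(a)] some $k$ of the subsets partition $U$;
\item[(b)] any $k$ of them cover at most $(1-1/e+\delta)|U|$ points.
\end{itemize}
\end{fact}

\subsection{Log Determinant Metrics}
We state the result for weighted sums of log determinants. This form is needed in the next subsection. It also covers the output-weighted metric of \cite{cortesi} and averages over several operating points.

\begin{theorem}\label{thm:logdet}
For $j=1,\dots,J$, let $\omega_j>0$ be rational, and let $W_0^j\succ0$ and $W_1^j,\dots,W_m^j\succeq0$ be rational $n\times n$ matrices. Put
\begin{align*}
f(S)&=\sum_j\omega_j\log\frac{\det(W_0^j+W_S^j)}{\det W_0^j},\\
\bar f(T)&=\sum_j\omega_j\E\log\frac{\det(W_0^j+NW_T^j)}{\det W_0^j}.
\end{align*}
A randomized algorithm, running in time polynomial in the input length and $1/\varepsilon$, returns $S\in\mathcal I$ with
\[
\E f(S)\ge(1-\varepsilon)\max_{T\in\mathcal I}\bar f(T).
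\]
\end{theorem}

The proof rests on three lemmas about a single term with $W_0=I$. The first compares a fractional placement $x$ with an arbitrary surrogate Gramian $Y$. It trades one Poisson process for another, as in the interpolation method for diluted spin systems \cite{franz}.

\begin{lemma}\label{lem:interp}
Let $x\in P$ and $Y\succeq0$. Draw $t$ uniformly from $[0,1]$. Given $t$, draw independent Poisson variables $N_0$ of mean $1-t$ and $N_i$ of mean $tx_i$, $i\in V$. Set
\begin{equation}\label{eq:sample}
X=N_0Y+\sum_{i\in V}N_iW_i .
\end{equation}
Then
\[
\E\ell(W_{R_x})\ge\psi(Y)+\E\Big[\sum_{i}x_i\dgp{W_i}{X}-\dgp{Y}{X}\Big].
\]
\end{lemma}

\begin{proof}
If $M$ is Poisson with mean $\lambda$ and $a$ grows at most linearly, termwise differentiation gives $\frac{\dif}{\dif\lambda}\E a(M)=\E[a(M+1)-a(M)]$. Hence $\Phi(t)=\E[\ell(X)\mid t]$ satisfies
\[
\Phi'(t)=\E\Big[\sum_ix_i\dgp{W_i}{X}-\dgp{Y}{X}\;\Big|\;t\Big].
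\]
Since $\Phi(0)=\psi(Y)$, the right side of the claim equals $\Phi(1)$. This is $\E\ell(\sum_iN_iW_i)$ with $N_i$ Poisson of mean $x_i$.

With the other counts fixed, the integrand is a concave function $a(N_i)$. So $a(N_i)\le a(0)+N_i(a(1)-a(0))$, and $\E a(N_i)\le(1-x_i)a(0)+x_ia(1)$. Replacing the $N_i$ by Bernoulli variables, one at a time, gives $\Phi(1)\le\E\ell(W_{R_x})$.
\end{proof}

For a fixed value of $X$, we collect the remaining terms in $Y$ and write them in the variable $Z=I+Y$:
\[
u_X(Z)=\psi(Z-I)-\dgp{Z-I}{X},\qquad Z\succeq I .
\]
Along straight lines this is a difference of concave functions. Along geodesics the subtracted term is convex, as is well known \cite{sra}. With this particular shift of $Y$, the first term remains concave.

\begin{lemma}\label{lem:concave}
For $X\succeq0$ and $Z\succeq I$ let
\begin{align*}
H_X(Z)={}&\E\big[NZ(I+N(Z-I))^{-1}\big]\\
&-Z^{1/2}(X+Z)^{-1}Z^{1/2}.
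\end{align*}
Then $-I\preceq H_X(Z)\preceq I$, and for every $Z'\succeq I$,
\[
u_X(Z')-u_X(Z)\le\tr\big(H_X(Z)\,\Gamma(Z,Z')\big).
\]
\end{lemma}

\begin{proof}
For $N\ge1$ we have $Z\preceq I+N(Z-I)$, and these matrices commute. Since $\E N=1$, the expectation in $H_X(Z)$ lies between $0$ and $I$. So does the subtracted matrix, which proves the first claim.

Let $\Gamma=\Gamma(Z,Z')$ and let $Z(s)$ be the geodesic \eqref{eq:geodesic}. The second derivative of $Z(s)^{-1}=Z^{-1/2}e^{-s\Gamma}Z^{-1/2}$ is positive semidefinite. Thus $Z(s)^{-1}$ is convex in the semidefinite order, and in particular $Z(s)\succeq I$ on $[0,1]$. For an integer $q\ge1$,
\begin{align*}
\ell\big(q(Z(s)-I)\big)={}&\log\det Z(s)\\
&+\log\det\big(qI-(q-1)Z(s)^{-1}\big).
\end{align*}
The first term is affine in $s$. The second applies the increasing concave function $\log\det$ to a concave curve of matrices $\succeq I$, so it is concave. For $q=0$ the left side vanishes. Averaging over $q=N$ shows that $\psi(Z(s)-I)$ is concave.

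Next, $\dgp{Z(s)-I}{X}=\log\det(X+Z(s))-\ell(X)$. Work in an orthonormal basis with $\Gamma=\diag(\gamma_a)$, and put $X'=Z^{-1/2}XZ^{-1/2}$. Expansion in principal minors gives
\[
\frac{\det(X+Z(s))}{\det Z}=\sum_{K\subseteq\{1,\dots,n\}}\det(X'_{K,K})\,e^{s\sum_{a\notin K}\gamma_a}.
\]
This is a nonnegative combination of exponentials, so its logarithm is convex. Hence $u_X(Z(s))$ is concave on $[0,1]$. Since $\dot Z(0)=Z^{1/2}\Gamma Z^{1/2}$, its derivative at zero is $\tr(H_X(Z)\Gamma)$. The second claim follows.
\end{proof}

The third lemma is the regret bound for online gradient ascent \cite{zinkevich}, with the geodesic steps analyzed by Zhang and Sra \cite{zhang}. We include a direct proof. For $L>0$ let $\mathcal Z_L=\{Z:I\preceq Z\preceq e^LI\}$. Let $\clip_L$ move each eigenvalue of a matrix to the nearest point of $[1,e^L]$.

\begin{lemma}\label{lem:regret}
Let $\zeta\ge1+2L$, let $\Theta$ be a positive integer, and put $\eta=L/\sqrt{\zeta\Theta}$. Given any $X_1,\dots,X_\Theta\succeq0$, define $Z_1=I$ and
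\begin{equation}\label{eq:update}
Z_{\tau+1}=\clip_L\big(Z_\tau^{1/2}e^{\eta H_{X_\tau}(Z_\tau)}Z_\tau^{1/2}\big).
\end{equation}
Then for every $Z^*\in\mathcal Z_L$,
\[
\sum_{\tau=1}^\Theta\big(u_{X_\tau}(Z^*)-u_{X_\tau}(Z_\tau)\big)\le nL\sqrt{\zeta\Theta}.
\]
\end{lemma}

\begin{proof}
Both $Z(s)$ and $Z(s)^{-1}$ are convex along a geodesic, so $\mathcal Z_L$ is geodesically convex. The matrix $\clip_L(Z)$ commutes with $Z$ and minimizes $\|\log Z-\log Z'\|_F$ over $Z'\in\mathcal Z_L$. By Fact~\ref{fact:geometry} it is the nearest point of $\mathcal Z_L$, and clipping does not increase the distance to $Z^*$.

Fix $\tau$, and write $H=H_{X_\tau}(Z_\tau)$ and $\Gamma=\Gamma(Z_\tau,Z^*)$. Their spectral norms are at most $1$ and $L$. For $0\le s\le\eta$ let
\[
M(s)=e^{-sH/2}e^{\Gamma}e^{-sH/2},\qquad h(s)=\tfrac12\|\log M(s)\|_F^2 .
\]
Then $2h(s)$ is the squared distance from $Z_\tau^{1/2}e^{sH}Z_\tau^{1/2}$ to $Z^*$. From $\dot M=-(HM+MH)/2$ we get $h'=-\tr(H\log M)$. In an eigenbasis of $M(s)$, with eigenvalues $m_a$, the divided difference formula for the derivative of $\log$ gives
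\[
h''=\sum_{a,b}H_{ab}^2\,\theta_{ab}\coth\theta_{ab},\qquad\theta_{ab}=\tfrac12\log\frac{m_a}{m_b},
\]
where $\theta\coth\theta$ is read as $1$ at $\theta=0$. Now $\theta\coth\theta\le1+|\theta|$ and $|\theta_{ab}|\le L+\eta\le2L$. Therefore $h''\le\zeta n$, and
\[
\dist(Z_{\tau+1},Z^*)^2\le\dist(Z_\tau,Z^*)^2-2\eta\tr(H\Gamma)+\zeta n\eta^2 .
\]
Sum over $\tau$, and use Lemma~\ref{lem:concave} and $\dist(I,Z^*)^2\le nL^2$. The sum in the claim is at most $nL^2/(2\eta)+\zeta n\eta\Theta/2=nL\sqrt{\zeta\Theta}$.
\end{proof}

\textit{Proof of Theorem~\ref{thm:logdet}:}
By a congruence in each term we may take $W_0^j=I$. Let $L_j=\log(1+\lambda_{\max}(W_V^j))$, and discard the terms with $L_j=0$. If none remains, there is nothing to prove. Put
\begin{gather*}
v=\max_if(\{i\}),\qquad\zeta=1+2\max_jL_j,\\
\Theta=\lceil16m^2n^2\zeta/\varepsilon^2\rceil .
\end{gather*}
By \eqref{eq:subadd}, and by \eqref{eq:compare} applied to each term,
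\begin{equation}\label{eq:scale}
\sum_j\omega_jL_j\le f(V)\le mv,\qquad v\le2\max_{T\in\mathcal I}\bar f(T).
\end{equation}

The algorithm starts from $x_1=0$ and $Z_1^j=I$. Round $\tau=1,\dots,\Theta$ has three steps.
\begin{enumerate}
\item For each $j$, sample $X_\tau^j$ as in \eqref{eq:sample}, using $x_\tau$, the surrogate $Z_\tau^j-I$ and the matrices $W_i^j$.
\item Let $g_{\tau,i}=\sum_j\omega_j\dgp{W_i^j}{X_\tau^j}$. Let $x_{\tau+1}$ be the Euclidean projection of $x_\tau+g_\tau/(v\sqrt\Theta)$ onto $P$.
\item Update each $Z_\tau^j$ by \eqref{eq:update}, with $L=L_j$ and $X_\tau=X_\tau^j$.
\end{enumerate}
At the end, choose $\tau\in\{1,\dots,\Theta\}$ uniformly and round $x_\tau$ to a set $S$ by Fact~\ref{fact:pipage}.

Define
\[
\Psi_\tau(x,Z)=g_\tau^\top x+\sum_j\omega_j\,u_{X_\tau^j}(Z^j).
\]
Apply Lemma~\ref{lem:interp} to each term, conditionally on the earlier rounds. Together with Fact~\ref{fact:pipage} this gives
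\begin{equation}\label{eq:first}
\E f(S)\ge\frac1\Theta\sum_\tau\E\Psi_\tau(x_\tau,Z_\tau).
\end{equation}

Fix $T\in\mathcal I$ and let $Z_*^j=I+W_T^j\in\mathcal Z_{L_j}$. For every outcome of the sampling, \eqref{eq:subadd} gives
\begin{equation}\label{eq:second}
\Psi_\tau(\mathbf 1_T,Z_*)\ge\sum_j\omega_j\psi(W_T^j)=\bar f(T).
\end{equation}

It remains to compare the two arguments of $\Psi_\tau$. We have $0\le g_{\tau,i}\le v$, and projection onto $P$ does not increase the distance to $\mathbf 1_T$. Hence
\[
\|x_{\tau+1}-\mathbf 1_T\|^2\le\|x_\tau-\mathbf 1_T\|^2-\frac{2g_\tau^\top(\mathbf 1_T-x_\tau)}{v\sqrt\Theta}+\frac m\Theta .
\]
Summing yields $\sum_\tau g_\tau^\top(\mathbf 1_T-x_\tau)\le mv\sqrt\Theta$. With Lemma~\ref{lem:regret} and \eqref{eq:scale} we obtain, again for every outcome,
\begin{align*}
\frac1\Theta\sum_\tau\big(\Psi_\tau(\mathbf 1_T,Z_*)&-\Psi_\tau(x_\tau,Z_\tau)\big)\\
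&\le\frac{mv(1+n\sqrt\zeta)}{\sqrt\Theta}\le\frac{\varepsilon v}2 .
\end{align*}
By \eqref{eq:first} and \eqref{eq:second}, $\E f(S)\ge\bar f(T)-\varepsilon v/2$. The guarantee now follows from \eqref{eq:scale}.

Each $L_j$ is polynomially bounded in the input length, so $\Theta$ is polynomial. Projection onto $P$ takes polynomial time by the ellipsoid method. Polynomially many bits also suffice. The iterates stay in $P$ and $\mathcal Z_{L_j}$, where $|\Psi_\tau|\le2mv$, and every matrix inverted in a round is $\succeq I$. Both regret bounds are sums of one-step inequalities. Rounding each iterate to a nearby rational feasible point therefore adds an exponentially small error per round, and these errors only add up. The same holds for sampling with exponentially small error in total variation. Running the algorithm with $\varepsilon/2$ absorbs them. \hfill$\blacksquare$

\begin{corollary}\label{cor:logdet}
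Let $\phi=\log$ and let $T$ be optimal in \eqref{eq:problem}. If $W_T\preceq\rho W_0$ with $\rho>0$, the algorithm attains the ratio $(1-\varepsilon)\alpha(\rho)$, where
\[
\alpha(\rho)=\frac{\E\log(1+\rho N)}{\log(1+\rho)}\ge1-\frac1e+\frac{0.22}{1+\log(1+\rho)} .
\]
\end{corollary}

\begin{proof}
Let $\lambda_a\le\rho$ be the nonzero eigenvalues of $W_0^{-1}W_T$. Then $\bar f(T)=\sum_a\alpha(\lambda_a)\log(1+\lambda_a)$. For $q\ge1$, the function $y\mapsto\log(1+q(e^y-1))$ is concave and vanishes at zero. So $\alpha$ is nonincreasing, and $\bar f(T)\ge\alpha(\rho)f(T)$.

For the last bound put $y=\log(1+\rho)$. For $q\ge1$, concavity of the logarithm gives
\begin{align*}
\log(1+q\rho)-y&=\log\big(1+(q-1)(1-e^{-y})\big)\\
&\ge(1-e^{-y})\log q .
\end{align*}
Now use $\E\log\max\{N,1\}>0.22$ and $(1-e^{-y})/y\ge1/(1+y)$.
\end{proof}

The algorithm does not need to know $\rho$. The value $\rho=\lambda_{\max}(W_0^{-1}W_V)$ is always valid, and its logarithm is polynomial in the input length. An inverse polynomial $\varepsilon$ therefore gives a ratio strictly above $1-1/e$ on every instance.

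\subsection{General Trace Metrics}
The guarantee of Theorem~\ref{thm:logdet} is additive over the terms of the metric. This lets us pass to the integral \eqref{eq:mixture}.

\begin{theorem}\label{thm:general}
Let $\phi$ be admissible. A randomized algorithm, running in time polynomial in the input length and $1/\varepsilon$, returns $S\in\mathcal I$ with
\[
\E f(S)\ge(1-\varepsilon)\max_{T\in\mathcal I}\bar f(T)\ge(1-\varepsilon)\,\alpha_\phi\max_{T\in\mathcal I}f(T).
\]
\end{theorem}

\begin{proof}
The second inequality is the definition of $\alpha_\phi$. For the first, let $q$ be a large integer and $\delta=1/q$. Choose powers $w_-,w_+$ of $1+\delta$ with $w_-I\preceq W_0$ and $W_0+qW_V\preceq w_+I$. Let $t_1<\dots<t_J$ be the consecutive powers of $1+\delta$ from just below $\delta w_-$ to just above $w_+/\delta$. Their number is polynomial.

On $[w_-,w_+]$, each function $w\mapsto1/(t+w)$ agrees within a factor $1+\delta$ with a positive multiple of some $1/(t_j+w)$. For $t\le t_J$, take the first $t_j\ge t$. For $t>t_J$, and also for the constant function, take $t_J$. By \eqref{eq:stieltjes} there are weights $\omega_j\ge0$ such that $\tilde\phi(w)=\sum_j\omega_j\log(t_j+w)$ satisfies
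\begin{equation}\label{eq:quadrature}
\tilde\phi'(w)=(1+O(\delta))\,\phi'(w),\qquad w_-\le w\le w_+ .
\end{equation}
Such weights can be found by a linear program that imposes \eqref{eq:quadrature} at the grid points in this interval. This suffices, because both derivatives change by at most a factor $1+\delta$ between neighboring grid points.

Define $\tilde F$ from $\tilde\phi$. Since $F(Y)=\int_0^1\tr(\phi'(W_0+sY)Y)\dif s$, we get $\tilde F(Y)=(1+O(\delta))F(Y)$ for $0\preceq Y\preceq qW_V$. The event $N>q$ contributes at most $f(T)\E N^2/q\le4\delta\bar f(T)$ to $\bar f(T)$. Hence $\E\tilde F(NW_T)\ge(1-O(\delta))\bar f(T)$.

Apply Theorem~\ref{thm:logdet} with $W_0^j=W_0+t_jI$, $W_i^j=W_i$ and accuracy $\delta$. It gives $\E f(S)\ge(1-O(\delta))\bar f(T)$ for every $T\in\mathcal I$. Take $q$ to be a large multiple of $1/\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:power}
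For $\phi(w)=w^p$ with $0<p\le1$, we have $\alpha_\phi=\E N^p$.
\end{corollary}

\begin{proof}
For $q\ge1$, homogeneity and diminishing returns give
\begin{align*}
\tr(C+qY)^p-\tr C^p&=q^p\big(\tr(C/q+Y)^p-\tr(C/q)^p\big)\\
&\ge q^p\big(\tr(C+Y)^p-\tr C^p\big).
\end{align*}
So $\alpha_\phi\ge\E N^p$. The scalar pair $Y=1$, $C\to0$ gives equality in the limit.
\end{proof}

For these metrics $W_0$ may be singular, or zero. Replacing it by $W_0+\delta I$ changes every value of $F$ by at most $n\delta^p$, and $\delta$ can be taken exponentially small.

\subsection{Hardness of Better Guarantees}
We now show that the Poisson value is the limit for every metric and every pair $(C,Y)$. For coverage objectives, hardness at a Poisson ratio is due to \cite{dudycz,barman}. We derive the form that we need from Fact~\ref{fact:feige} and realize it with Gramians.

\begin{theorem}\label{thm:hard}
Fix an admissible $\phi$, a pair $(C,Y)$ as in \eqref{eq:alpha}, and $\varepsilon>0$. Under the constraint $|S|\le k$, it is NP-hard to approximate \eqref{eq:problem} within $\alpha_\phi(C,Y)+\varepsilon$. Consequently, the ratio $\alpha_\phi+\varepsilon$ is NP-hard.

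For $\phi=\log$ and fixed $\rho>0$, the ratio $\alpha(\rho)+\varepsilon$ is NP-hard even if it is required only when $A$ is diagonal, $W_0=I$, and every optimal $T$ satisfies $W_T\preceq\rho W_0$.
\end{theorem}

\begin{proof}
Let $C$ and $Y$ have size $d$. By simultaneous diagonalization and continuity, we may assume $C=QQ^\top$ and $Y=Q\Sigma^2Q^\top$, with $Q$ and $\Sigma$ rational and $\Sigma$ diagonal. Put $G(s)=\tr\phi(C+sY)-\tr\phi(C)$, and scale $\phi$ so that $G(1)=1$. Then $\alpha_\phi(C,Y)=\E G(N)$. By \eqref{eq:mixture} and the identity
\[
\log(1+s\lambda)=\int_0^\infty(1-e^{-sz})e^{-z/\lambda}\frac{\dif z}z,
\]
there are $\beta'\ge0$ and a nonnegative measure $\nu$ with a density such that
\begin{equation}\label{eq:bernstein}
G(s)=\beta's+\int_0^\infty(1-e^{-sz})\dif\nu(z).
\end{equation}

\emph{The system.} Take an instance of Fact~\ref{fact:feige} with a small $\delta$. Let $n=d|U|$, $\theta=1+\lceil4|U|/\delta\rceil$ and
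\begin{gather*}
D=\diag(\theta,\theta^2,\dots,\theta^n),\qquad\hat Q=I_{|U|}\otimes Q,\\
\Sigma_i=\diag(\mathbf 1_{U_i})\otimes\Sigma .
\end{gather*}
Define
\[
A=-\tfrac12\hat QD^2\hat Q^{-1},\quad B_0=\hat QD,\quad b_i=\hat QD\Sigma_i\mathbf 1 .
\]
These data have polynomial length. Integration gives $W_0=I_{|U|}\otimes C$ and $W_i=\hat Q\Sigma_iK\Sigma_i\hat Q^\top$, where
\[
K_{ab}=\frac{2\theta^{a+b}}{\theta^{2a}+\theta^{2b}} .
\]
Since $K_{aa}=1$ and $0<K_{ab}\le2\theta^{-|a-b|}$, we have $\|K-I\|\le4/(\theta-1)\le\delta/|U|$.

For $|S|\le k$, let $c_a$ count the sets $U_i$, $i\in S$, that contain the point $a\in U$. Then $\sum_ac_a\le|U|$, and $W_S$ lies between the two matrices $(1\pm\delta/|U|)\diag(c)\otimes Y$. The function $G$ is increasing and concave, with $G(0)=0$ and $G(c_a)\le c_a$. Therefore
\begin{equation}\label{eq:realize}
\Big|f(S)-\sum_{a\in U}G(c_a)\Big|\le\delta .
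\end{equation}
In case (a), a partition has value at least $|U|-\delta$.

\emph{Case (b).} We may assume that $U$ has a fractional cover of total weight $k$. Otherwise linear programming already excludes case (a). Then every subset of $U$ has at least a fraction $1/k$ of its points in a single $U_i$.

Suppose $l\le k$ sets leave a fraction $r$ of $U$ uncovered. Adding $k-l$ sets greedily leaves at most a fraction $re^{-(k-l)/k}$. In case (b) this is at least $1/e-\delta$, so $r\ge e^{-l/k}-3\delta$.

Now fix $S$ with $|S|\le k$ and $z>0$. Keep each member of $S$ independently with probability $q=1-e^{-z}$. The point $a$ is then uncovered with probability $e^{-zc_a}$. The preceding bound and Jensen's inequality give
\[
\frac1{|U|}\sum_a(1-e^{-zc_a})\le1-e^{-q}+3\delta .
\]
The left side is also at most $q$, and $1-e^{-q}=\E(1-e^{-zN})$. Integrating as in \eqref{eq:bernstein} yields
\[
\frac1{|U|}\sum_aG(c_a)\le\E G(N)+\int\min\{1-e^{-z},3\delta\}\dif\nu(z).
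\]
The last integral does not depend on the instance. It tends to zero with $\delta$, by dominated convergence.

By \eqref{eq:realize}, for small $\delta$ a solution of ratio $\E G(N)+\varepsilon$ in case (a) exceeds every feasible value in case (b) by a constant factor. Its value can be estimated through \eqref{eq:quadrature}, so the two cases can be distinguished.

\emph{The log determinant.} Take $d=1$, $C=1$ and $Y=\sigma^2$, with $\sigma$ rational and slightly below $\sqrt\rho$. Then $A$ is diagonal and $W_0=I$. If $S$ is not a partition, then $\sum_aG(c_a)\le|U|-(2-G(2))$, and $G(2)<2$. By \eqref{eq:realize}, for small $\delta$ every optimal $T$ in case (a) is a partition. It satisfies $W_T\preceq(1+\delta)\sigma^2I\preceq\rho I$. The argument above used the approximation guarantee only in case (a), which completes the proof.
\end{proof}

A randomized algorithm that attains one of these ratios in expectation would detect case (a) with constant probability. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. The ratios in Theorem~\ref{thm:general} and in both corollaries are therefore optimal.

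\subsection{Suboptimality of the Greedy Algorithm}
A finer analysis of the greedy algorithm cannot give Theorem~\ref{thm:general}. We show this with an example in the style of Conforti and Cornu\'ejols \cite{conforti}. Let $\phi$ be admissible and not affine. Keep $G$ as above, and put $\kappa=2-G(2)\in(0,1)$.

Let $U$ be a fine rectangular grid with $k\ge2$ rows, and measure sizes and values relative to $|U|$. The candidates are the $k$ rows and $k$ disjoint vertical strips of decreasing size. Strip $t$ has size slightly above $(1-\kappa/k)^{t-1}/k$. Realize these sets by actuators as in the last proof, with $\theta$ large enough to preserve all strict comparisons.

Once strips of total size $r$ are chosen, a row gains $(1-\kappa r)/k$. After the first $t-1$ strips this is at most $(1-\kappa/k)^{t-1}/k$, so the greedy algorithm takes strip $t$. As $k$ grows and the excess sizes vanish, its value tends to $(1-e^{-\kappa})/\kappa$. The rows have value $1$ and Poisson value $\E G(N)$.

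To compare the two, put $q=1-e^{-z}$. Let $\pi$ be the probability measure formed by $q\dif\nu(z)$ and a mass $\beta'$ at $z=0$. By \eqref{eq:bernstein}, $\kappa=\int q\dif\pi$ and
\[
\E G(N)=\int\frac{1-e^{-q}}q\dif\pi>\frac{1-e^{-\kappa}}\kappa .
\]
The inequality is strict because the integrand is strictly convex in $q$ and $\pi$ is not a point mass.

\section{Illustrative Numerical Values}
Table~\ref{tab:values} lists the optimal ratios, obtained by summing the Poisson series. Submodularity alone guarantees $0.632$ in every row for large $k$. The last column is the value of the greedy algorithm on the preceding example. It bounds the worst case of that algorithm from above and is not a guarantee.

\begin{table}[ht]
\caption{Optimal approximation ratios}\label{tab:values}
\centering
\begin{tabular}{lcc}
\hline
Metric & Optimal ratio & Greedy example\\
\hline
$\log\det W$, $\rho=0.1$ & 0.959 & 0.958\\
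$\log\det W$, $\rho=1$ & 0.827 & 0.818\\
$\log\det W$, $\rho=10$ & 0.719 & 0.710\\
$\log\det W$, $\rho=100$ & 0.680 & 0.673\\
$\tr W^{3/4}$ & 0.873 & 0.857\\
$\tr W^{1/2}$ & 0.773 & 0.757\\
$\tr W^{1/4}$ & 0.695 & 0.685\\
\hline
\end{tabular}
\end{table}

The ratio $\E N^p$ joins two known cases: exact optimization of the trace at $p=1$, and $1-1/e$ for the rank as $p\to0$. The ratio $\alpha(\rho)$ also tends to $1-1/e$, but only at the rate $1/\log\rho$.

Theorem~\ref{thm:logdet} uses the whole spectrum and can give more than Corollary~\ref{cor:logdet}. Suppose the nonzero eigenvalues of $W_0^{-1}W_T$ are one equal to $100$ and ten equal to $1$. Then $\bar f(T)/f(T)\approx0.768$, while $\alpha(100)\approx0.680$.

\section{Conclusion}
For every increasing submodular trace metric of the Gramian, the Poisson value of the best placement can be attained up to a factor $1-\varepsilon$ in polynomial time, and the resulting ratios are optimal. For the log determinant and the fractional powers they exceed $1-1/e$. The algorithm is randomized and much slower than greedy selection, so a fast deterministic version would be useful. We also leave open the exact ratio for the log determinant when the bound $\rho$ is imposed on each actuator separately, rather than on the optimal set.

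\begin{thebibliography}{99}

\bibitem{audenaert}
K.~Audenaert, F.~Hiai, and D.~Petz.
Strongly subadditive functions.
{\em Acta Mathematica Hungarica}, 128(4):386--394, 2010.

\bibitem{barman}
S.~Barman, O.~Fawzi, and P.~Ferm\'e.
Tight approximation guarantees for concave coverage problems.
In {\em STACS}, 2021.

\bibitem{bhatia}
R.~Bhatia.
{\em Positive Definite Matrices}.
Princeton University Press, 2007.

\bibitem{bilmes}
J.A. Bilmes, G.~Bhatt, and A.M. Das.
How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions.
arXiv:2605.29448, 2026.

\bibitem{calinescu}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
{\em SIAM Journal on Computing}, 40(6):1740--1766, 2011.

\bibitem{conforti}
M.~Conforti and G.~Cornu\'ejols.
Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado--Edmonds theorem.
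{\em Discrete Applied Mathematics}, 7(3):251--274, 1984.

\bibitem{cortesi}
F.L. Cortesi, T.H. Summers, and J.~Lygeros.
Submodularity of energy related controllability metrics.
arXiv:1403.6351, 2014.

\bibitem{dudycz}
S.~Dudycz, P.~Manurangsi, J.~Marcinkowski, and K.~Sornat.
Tight approximation for proportional approval voting.
In {\em IJCAI}, 2020.

\bibitem{dutta}
S.~Dutta, B.~Gharesifard, and S.L. Smith.
Submodular optimization with applications to decision and control.
arXiv:2606.10192, 2026.

\bibitem{feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
{\em Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{franz}
S.~Franz and M.~Leone.
Replica bounds for optimization problems and diluted spin systems.
{\em Journal of Statistical Physics}, 111:535--564, 2003.

\bibitem{friedland}
S.~Friedland and S.~Gaubert.
Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications.
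{\em Linear Algebra and its Applications}, 438(10):3872--3884, 2013.

\bibitem{muller}
P.C. M\"uller and H.I. Weber.
Analysis and optimization of certain qualities of controllability and observability for linear dynamical systems.
{\em Automatica}, 8(3):237--246, 1972.

\bibitem{nemhauser}
G.L. Nemhauser, L.A. Wolsey, and M.L. Fisher.
An analysis of approximations for maximizing submodular set functions I.
{\em Mathematical Programming}, 14(1):265--294, 1978.

\bibitem{olshevsky}
A.~Olshevsky.
On (non)supermodularity of average control energy.
{\em IEEE Transactions on Control of Network Systems}, 5(3):1177--1181, 2018.

\bibitem{sagnol}
G.~Sagnol.
Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental designs.
{\em Discrete Applied Mathematics}, 161:258--276, 2013.

\bibitem{singh}
M.~Singh and W.~Xie.
Approximation algorithms for D-optimal design.
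{\em Mathematics of Operations Research}, 45(4):1512--1534, 2020.

\bibitem{sra}
S.~Sra and R.~Hosseini.
Conic geometric optimization on the manifold of positive definite matrices.
{\em SIAM Journal on Optimization}, 25(1):713--739, 2015.

\bibitem{summers}
T.H. Summers, F.L. Cortesi, and J.~Lygeros.
On submodularity and controllability in complex dynamical networks.
{\em IEEE Transactions on Control of Network Systems}, 3(1):91--101, 2016. Correction, 2018.

\bibitem{sviridenko}
M.~Sviridenko, J.~Vondr\'ak, and J.~Ward.
Optimal approximation for submodular and supermodular optimization with bounded curvature.
{\em Mathematics of Operations Research}, 42(4):1197--1218, 2017.

\bibitem{zhang}
H.~Zhang and S.~Sra.
First-order methods for geodesically convex optimization.
In {\em COLT}, 2016.

\bibitem{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
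In {\em ICML}, 2003.

\end{thebibliography}

\end{document}
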